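# Transported Slicing: Distributional TD Learning under Matrix Discounts up to the Lyapunov Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix discounts arise in distributional reinforcement learning when several horizons or value gradients are learned jointly. We study temporal-difference (TD) learning with function approximation in this setting. With the uniformly sliced Cramér loss, TD can fail on-policy, in a single state, for the discount $\mathrm{diag}(0.99,0.9)$. Changing the loss is not enough: no smooth divergence with unbiased gradients keeps the sliced error of TD within a constant factor of the best max-sliced error. We introduce *transported slicing*, which carries one weighted projection direction along the trajectory, and show that it achieves such a factor. Its gradients are unbiased. On uniformly ergodic chains it yields a Bellman contraction exactly when the top Lyapunov exponent of the discounts is negative, which permits expanding discounts and returns of infinite mean. We prove dimension-free oracle inequalities for affine critics trained on a single trajectory. For mixtures of $N$ base critics, effective horizon $H$ and $n$ transitions, the leading statistical term is of order $\sqrt{H\log N/n}$, and we give a matching lower bound.

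## 1. Introduction

Distributional reinforcement learning estimates the law of the return (Bellemare et al., 2017). When the return is a vector, its coordinates may be discounted at different rates or mixed by a matrix. Debes and Tuytelaars (2026b) studied this setting through one-dimensional projections. They showed that uniform slicing preserves unbiased gradients but can lose contraction, while max slicing contracts but has biased gradients. They asked for a tractable divergence with both properties and good statistical rates.

The reason to want both properties is to make TD learning work. Unbiased gradients allow the target to be built from one sampled successor. Contraction in the training loss controls the error introduced by function approximation (Tsitsiklis and Van Roy, 1997). We therefore ask directly for a one-sample TD method whose error is comparable to that of the best available critic.

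Our starting point is that the target in direction $\theta$ depends on the next prediction in direction $\Gamma^\top\theta$. Uniform slicing trains on one distribution of directions and bootstraps from another. It is thus off-policy in the direction variable, even when states are sampled on-policy. We correct this by letting the direction follow the trajectory.

**Contributions.**

- We find the exact stability threshold of uniform slicing for diagonal discounts. We then prove that every fixed smooth unbiased divergence has an unbounded approximation factor (Proposition 1, Theorem 1).
- We introduce **transported slicing**. It is unbiased and contractive, uses one projection per update, and has approximation factor at most $2/(1-L)$ when $\|\Gamma\|\le L<1$ (Theorem 2).
- We replace the operator-norm criterion by a necessary and sufficient one, a negative Lyapunov exponent (Theorem 3).
- We prove finite-sample guarantees throughout this range. Under a norm bound they involve no dimension, mixing time or condition number, and the leading term is minimax optimal (Theorems 4 and 5).

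## 2. Background and Related Works

Fix a policy $\pi$, and let $X_t$ be the state–action pair, with values in a standard Borel space. Given $X_t$, a Markov kernel generates a reward $R_t\in\mathbb R^d$, a discount $\Gamma_t\in\mathbb R^{d\times d}$ and a successor $X_{t+1}$. All three are observed. We write $\|\Gamma\|$ for the operator norm, and

$$
f_t(z)=R_t+\Gamma_tz,\qquad \Gamma_{s:t}=\Gamma_s\cdots\Gamma_{t-1},\qquad G_t=\sum_{k\ge t}\Gamma_{t:k}R_k,
$$

with $\Gamma_{t:t}=I$. The return law $\eta^\pi(x)=\mathrm{Law}_x(G_0)$ is a fixed point of the linear operator

$$
(\mathcal T\eta)(x)=\mathbb E_x\big[(f_0)_\#\eta(X_1)\big].
$$

**Special cases.** The usual setting is $\Gamma_t=\gamma I$. Diagonal matrices describe several horizons. In value-gradient learning, $\Gamma_t$ contains Jacobians of the dynamics and need not have norm below one (Debes and Tuytelaars, 2026a).

A divergence $\mathcal D$ has *unbiased sample gradients* if

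$$
\textbf{(U)}\qquad \mathbb E_{Z\sim\mu}\nabla_w\mathcal D(\delta_Z,\nu_w)=\nabla_w\mathcal D(\mu,\nu_w).
$$

### 2.1 Related works

**Multivariate returns.** Wiltzer et al. (2024) prove convergence of tabular categorical TD, and Debes and Tuytelaars (2026c) characterize contractive MMD kernels. Both use scalar discounts. For matrix discounts, Debes and Tuytelaars (2026b, Proposition 2) exhibit one-step expansions of uniformly sliced divergences, leaving their effect on learning open. Haußmann and Kandemir (2026) bound the error of a score-based critic, also under matrix discounts, in terms of its largest training risk over state–action pairs.

**Function approximation.** For scalar returns, Bellemare et al. (2019) analyze the Cramér loss with linear critics. Peng et al. (2025) give finite-sample rates that depend on the smallest eigenvalue of the feature covariance. Our analysis adapts the telescoping approach to online value prediction of Schapire and Warmuth (1996) and Sun and Bagnell (2015). It also uses a total-variance argument in the style of Azar et al. (2013) and Rowland et al. (2024).

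**Emphatic weights and random matrices.** Our weight is modeled on the follow-on trace of emphatic TD (Sutton et al., 2016; Hallak et al., 2016). Here the trace is a measure on directions, which we compress to one atom by weighted reservoir sampling (Chao, 1982). The weighted action of random matrices on the sphere is classical (Kesten, 1973; Bougerol and Lacroix, 1985).

*Synthesis.* To our knowledge, no earlier work bounds the error of a one-sample distributional TD algorithm by that of the best critic in a restricted class under matrix discounts.

## 3. Distributional RL via Transported Slicing

### 3.1 Slices

Fix $\alpha\in(0,1]$. For signed measures $u,u'$ with mass zero and finite $\alpha$-th moments, and for any $\theta\in\mathbb R^d$, set

$$
\langle u,u'\rangle_\theta=-\tfrac12\iint|\theta\cdot(y-z)|^\alpha\,u(dy)\,u'(dz).
$$

This is the energy form of the projections (Székely and Rizzo, 2013). It is positive semidefinite because

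$$
\|u\|_\theta^2=c_\alpha\int_{\mathbb R}|\hat u(\omega\theta)|^2|\omega|^{-1-\alpha}\,d\omega,\qquad c_\alpha>0,\quad c_1=\tfrac1{2\pi}. \tag{1}
$$

For $\alpha=1$, $\|\mu-\nu\|_\theta$ is the Cramér distance, the $L^2$ distance between the projected distribution functions. For $f(z)=r+\Gamma z$, the definition gives

$$
\|f_\#u\|_\theta=\|u\|_{\Gamma^\top\theta},\qquad \|u\|^2_{s\theta}=|s|^\alpha\|u\|_\theta^2,\qquad \|\delta_y-\delta_z\|_\theta^2=|\theta\cdot(y-z)|^\alpha. \tag{2}
$$

With $\sigma$ uniform on the unit sphere, the sliced and max-sliced norms are

$$
\|u\|_{\rm S}^2=\int\|u\|_\theta^2\,\sigma(d\theta),\qquad \|u\|_{\rm MS}=\sup_{|\theta|=1}\|u\|_\theta .
$$

### 3.2 Problem setting and algorithmic approach

A critic is a family $\eta_w(x)$ of predicted laws, with $w\in W$. At each time a *fresh direction* $v_t$ is chosen on the unit sphere. The default is an independent draw from $\sigma$. Any rule using $X_t$, $w_t$, the past and independent randomness is allowed, so $v_t$ may also be a scalarization requested by a user.

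**Algorithm 1 (TD with transported slicing).** Fix $\kappa\in(0,1)$. Start from $F_0=1$ and $\theta_0=v_0$. At time $t$:

1. Observe $(R_t,\Gamma_t,X_{t+1})$.
2. Compute the gradient $g_t$, at $w=w_t$, of
$$w\mapsto \tfrac12F_t\,\big\|\eta_w(X_t)-(f_t)_\#\eta_{w_t}(X_{t+1})\big\|_{\theta_t}^2,$$
and take an optimizer step to $w_{t+1}$.
3. Set $F_{t+1}=1+\kappa^{-1}F_t|\Gamma_t^\top\theta_t|^\alpha$ and choose $v_{t+1}$.
4. With probability $1/F_{t+1}$, set $\theta_{t+1}=v_{t+1}$. Otherwise set $\theta_{t+1}=\Gamma_t^\top\theta_t/|\Gamma_t^\top\theta_t|$.

The additional memory is one vector and one scalar. For $M$ atoms and $\alpha=1$, the transport and the loss cost $O(d^2+Md+M\log M)$. For other $\alpha$, the last term becomes $M^2$.

### 3.3 The transported divergence

Let $\rho$ be a stationary law. Take $X_0\sim\rho$, and take $v\sim\sigma$ independent of the trajectory. For a difference $e=\eta-\eta'$ of critics, define

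$$
\|e\|_{\rm tr}^2=\sum_{k\ge0}\kappa^{-k}\,\mathbb E\,\|e(X_k)\|^2_{\Gamma_{0:k}^\top v}. \tag{3}
$$

We write $\|e\|^2_{\rho,\rm S}=\mathbb E_\rho\|e(X)\|_{\rm S}^2$, which is the term $k=0$, and define $\|e\|_{\rho,\rm MS}$ likewise. The divergence (3) depends on the process, but Algorithm 1 samples it without a model.

## 4. Theoretical results

**Standing notation.** We assume $\sup_x\mathbb E_x|R_0|^\alpha<\infty$. Critics have mass one, may be signed, and satisfy $\sup_x\int(1+|z|^\alpha)\,|\eta(x)|(dz)<\infty$. Put $m_t(s)=\sup_x\mathbb E_x\|\Gamma_{0:t}\|^s$. We use two conditions on the discounts.

**(L)** *Moment decay:* $K_j:=\sum_{t\ge0}\kappa^{-jt}m_t(j\alpha)<\infty$ for $j=1,2$.

**(N)** *Norm bound:* for some $H\ge1$, $\|\Gamma_t\|^\alpha\le1-1/H$ always, and $\kappa=1-1/(2H)$.

Condition (N) implies (L) with $K_1\le2H$. Under (L), $\sup_x\sum_k\mathbb E_x|\Gamma_{0:k}R_k|^\alpha<\infty$. Since $\alpha\le1$, the return converges absolutely and has uniformly bounded $\alpha$-th moments.

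We address three questions:

1. **Fixed divergences:** Can a good choice of loss make TD reliable?
2. **Contraction property:** For which discounts does transported slicing contract?
3. **Sample complexity:** How accurate is Algorithm 1 after $n$ transitions?

### 4.1 Negative results for fixed divergences

In this subsection $\alpha=1$, and the critic mixes two probability-valued base critics: $\eta_w=(1-w)\psi_0+w\psi_1$, with $w\in[0,1]$. On-policy TD with loss $\mathcal D$ has mean semi-gradient

$$
\bar g(w)=\mathbb E_\rho\Big[\partial_{w'}\mathcal D\big((f_0)_\#\eta_w(X_1),\eta_{w'}(X_0)\big)\Big]_{w'=w}.
$$

We call $w^*$ *the attractor* if $\bar g(w)(w-w^*)>0$ for all $w\in(0,1)\setminus\{w^*\}$. The mean TD flow on $[0,1]$ then converges to $w^*$ from every interior point.

**Proposition 1 (Threshold for uniform slicing).** *Let $\Gamma_t=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ with $1>\gamma_1\ge\dots\ge\gamma_d>0$, and put $q=\gamma_1^d/(\gamma_2\cdots\gamma_d)$.*

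*(i) If $q<1$, then $\mathcal T$ is a $\sqrt q$-contraction in $\|\cdot\|_{\rho,\rm S}$.*

*(ii) If $q>1$, there are a one-state process with bounded rewards and base critics $\psi_0=\eta^\pi$, $\psi_1\neq\eta^\pi$ for which the uniformly sliced Cramér loss has attractor $w^*=1$. Moreover, run $n$ steps of stochastic TD from $w_0=1/2$, using exponentiated gradient with step size of order $n^{-1/2}$. Its expected average squared sliced error tends to $\|\psi_1-\eta^\pi\|_{\rm S}^2>0$.*

The discounts $(0.99,0.9)$ give $q=1.089$. There, TD can be offered the true law and a wrong one, and select the wrong one.

To treat other losses, let $V_\mu$ be the space of zero-mass signed measures with bounded density with respect to $\mu$. Call a divergence $\mathcal D$ on compactly supported laws *smooth* if, for every $\mu$ and every finite-dimensional subspace of $V_\mu$, the map $(u,u')\mapsto\mathcal D(\mu+u,\mu+u')$ is $C^2$ near zero and has positive definite Hessian in $u'$ at zero. This includes every squared MMD with a continuous characteristic kernel. We assume neither symmetry nor translation invariance.

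**Theorem 1 (No fixed divergence has a bounded approximation factor).** *Let $d\ge2$, $L\in(0,1)$ and $C>0$. Let $\mathcal D$ be smooth and satisfy (U). There are a process with at most two states, bounded rewards and $\|\Gamma_t\|\le L$, and two base critics, such that TD with loss $\mathcal D$ has an attractor $w^*$ with*

$$
\|\eta_{w^*}-\eta^\pi\|^2_{\rho,\rm S}>C\min_w\|\eta_w-\eta^\pi\|^2_{\rho,\rm MS}.
$$

The comparison favors TD, since its own error is measured in the weaker norm. The max-sliced benchmark is the natural one here: bounded laws admit accurate max-sliced approximations with polynomially many atoms (Debes and Tuytelaars, 2026b, Proposition 4).

### 4.2 Contraction property

**Theorem 2 (Transported slicing).** *Assume (L), and let $\rho$ be stationary.*

*(i) For every difference $e$ of critics,*
$$\|\mathcal Te\|^2_{\rm tr}\le\kappa\big(\|e\|^2_{\rm tr}-\|e\|^2_{\rho,\rm S}\big).$$
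*Also $\|e\|_{\rho,\rm S}^2\le\|e\|_{\rm tr}^2\le K_1\sup_x\|e(x)\|_{\rm MS}^2$. Under (N), $\|e\|_{\rm tr}^2\le2H\|e\|_{\rho,\rm MS}^2$.*

*(ii) The conditional mean of $g_t$ is the gradient of the same loss with the full target $(\mathcal T\eta_{w_t})(X_t)$. If $X_0\sim\rho$ and the $v_t$ are independent and uniform, then $\mathbb E F_t\|e(X_t)\|^2_{\theta_t}$ equals the sum of the first $t+1$ terms of (3).*

*(iii) Let $\hat\eta(x)$ be the empirical law of $M$ independent draws from a law $\eta(x)$ whose unit projections have $\alpha$-th moments at most $B$. Then $\mathbb E\|\hat\eta-\eta\|_{\rm tr}^2\le K_1B/M$.*

*(iv) Let $\Pi$ be the $\|\cdot\|_{\rm tr}$-projection onto a compact convex class $\{\eta_w\}$. Then $\Pi\mathcal T$ has a fixed point $\eta_*$, unique up to null differences, and*
$$\|\eta_*-\eta^\pi\|^2_{\rho,\rm S}\le\min_w\|\eta_w-\eta^\pi\|^2_{\rm tr}.$$

The fixed point in (iv) is the rest point of the stationary mean update. Taking $\alpha=1$ and $H=1/(1-L)$, the ratio that is unbounded in Theorem 1 is now at most $2/(1-L)$, in every dimension.

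Condition (L) reaches well beyond norm bounds. Define the top Lyapunov exponent by $\lambda=\inf_m m^{-1}\mathbb E_\rho\log\|\Gamma_{0:m}\|$.

**Theorem 3 (Lyapunov threshold).** *Suppose that $n^{-1}\sum_{t<n}\mathrm{Law}_x(X_t)\to\rho$ in total variation, uniformly in $x$, as holds for every finite irreducible chain. Suppose that $\sup_x\mathbb E_x(\|\Gamma_0\|^\beta+|R_0|^\beta)<\infty$ for some $\beta\in(0,1]$.*

*(i) If $\lambda<0$, then for every sufficiently small $\alpha$, condition (L) holds for all $\kappa$ close enough to one.*

*(ii) If $\lambda\ge0$, then (L) fails for all $\alpha$ and $\kappa$. In fact, with rewards set to zero, $\mathcal T$ is not a strict contraction in any divergence that dominates a positive multiple of $\|\cdot\|^2_{\rho,\rm S}$ and is finite between constant point-mass critics.*

### 4.3 Sample complexity

We now analyze the stochastic algorithm, under one condition on the critic and one on the optimizer.

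**(C)** *Affine critic:* $W$ is a compact convex subset of a finite-dimensional normed space, and $w\mapsto\eta_w$ is affine. For all $x,w,w'$ and unit $\theta$,

$$
\|\eta_w(x)-\delta_0\|^2_\theta\le B,\qquad \|\eta_w(x)-\eta_{w'}(x)\|^2_\theta\le B\|w-w'\|_W^2,
$$

and both $\mathbb E_x|\theta\cdot G_0|^\alpha$ and $\mathbb E_x|\theta\cdot R_0|^\alpha$ are at most $B$.

**(O)** *Stable optimizer:* there is $\Omega>0$ such that, with step size $a$, for every gradient sequence and every $w\in W$,

$$
\sum_{t<n}g_t(w_t-w)\le\frac\Omega a+\frac a2\sum_{t<n}\|g_t\|_*^2,\qquad \|w_{t+1}-w_t\|_W\le a\|g_t\|_* .
$$

Here gradients are linear functionals on the span of $W-W$, and $\|\cdot\|_*$ is the dual norm. These are the standard bounds for mirror descent (Beck and Teboulle, 2003). They hold for projected gradient descent in the Euclidean norm with $\Omega=\mathrm{diam}(W)^2/2$. They also hold for exponentiated gradient on the $N$-point simplex, started uniformly, with the $\ell_1$ norm and $\Omega=\log N$.

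We measure the error at the visited state, in the fresh direction, before the next transition is seen:

$$
\mathrm{Err}_n=\frac1n\sum_{t<n}\mathbb E\|\eta_{w_t}(X_t)-\eta^\pi(X_t)\|^2_{v_t}.
$$

For uniform $v_t$ and $\alpha=1$, this is the average squared sliced Cramér error.

**Theorem 4 (Oracle inequalities).** *Assume (C) and (O). Take any initial law, any rule for the fresh directions, and any $w\in W$.*

*(i) Under (L), with $a=\frac1{4B}\sqrt{\frac{(1-\kappa)\Omega}{K_1K_2n}}$,*

$$
\mathrm{Err}_n\le K_1\sup_x\|\eta_w(x)-\eta^\pi(x)\|^2_{\rm MS}+16B\sqrt{\frac{K_1K_2\Omega}{(1-\kappa)n}}+\frac{4BK_1}n .
$$

*(ii) Under (N), with $a=\frac1B\min\big\{\frac1{9H^2},\frac13\sqrt{\frac{\Omega}{Hn}}\big\}$,*

$$
\mathrm{Err}_n\le\frac{4H}n\sum_{t<n}\mathbb E\|\eta_w(X_t)-\eta^\pi(X_t)\|^2_{\rm MS}+12B\sqrt{\frac{H\Omega}n}+\frac{18BH^2\Omega+8BH}n .
$$

The theorem assumes neither stationarity nor ergodicity.

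**Theorem 5 (Lower bound).** *Let $B>0$, and let $H\ge1$, $N\ge4$ and $n$ be integers with $H\log N\le n\le HN/4$. For $d=\alpha=1$, there are $N$ base critics and a family of processes satisfying (N) and (C), each with $\eta^\pi$ a mixture of the base critics, with the following property. Every rule that predicts from the observed trajectory has*
$$\mathrm{Err}_n\ge cB\sqrt{H\log N/n}$$
*on some process in the family, where $c>0$ is absolute.*

Thus Algorithm 1 is minimax optimal for realizable mixtures, up to an absolute constant, when $H^3\log N\le n\le HN/4$.

### 4.4 Instantiations

**Mixture critics.** Suppose $|R_t|\le1$ and $\|\Gamma_t\|\le1-1/H$. Let $\psi_1,\dots,\psi_N$ be any probability-valued critics supported in the ball of radius $H$, such as fixed particle networks. Their mixtures satisfy (C) with $\alpha=1$, $B=H$ and the $\ell_1$ norm. The statistical terms of Theorem 4(ii) then depend only on $H$, $\log N$ and $n$.

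**Heavy tails.** Take one state, $d=1$, $R_t=1$, and $\Gamma_t$ uniform on $\{4,1/8\}$. Then $\mathbb E\Gamma_t>1$, so the expected return is infinite. However, $\lambda=-\frac12\log2<0$. By Theorems 3 and 4, a mixture class containing the return law is learned with error $O(n^{-1/2})$ for small $\alpha$.

## 5. Discussion and open question

Theorem 2 supplies the properties requested by Debes and Tuytelaars (2026b), with one change of formulation. The divergence compares whole critics and is adapted to the process, rather than being the supremum over states of a fixed divergence. Theorem 1 explains the change. It does not exclude a fixed divergence that is contractive and unbiased, but no smooth one can give one-step on-policy TD the approximation guarantee of Theorem 2.

Contraction and unbiasedness do not depend on the critic's parameterization. Theorem 4 requires an affine critic, so it does not cover training particle locations or hidden layers. Outside (N), it also requires an admissible choice of $\alpha$ and $\kappa$. Can these be selected from the trajectory without losing the rate?

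## 6. Conclusion

Under matrix discounts, the slicing direction should be treated as part of the state. Transporting it costs one matrix–vector product per update. This gives TD an approximation guarantee that no fixed smooth unbiased loss attains, and finite-sample guarantees up to the Lyapunov threshold.

## Appendix overview

Appendix A analyzes the transported weight. Appendix B proves Theorems 2 and 3, and Appendix C proves Theorems 4 and 5. Appendix D proves the negative results.

## A. The transported weight

Let $\mathcal F_t$ be the history through the choice of $\theta_t$. Let $\mathcal G_{t+1}$ be the history just before step 4 of round $t$. It includes $X_{t+1}$, $w_{t+1}$, $F_{t+1}$ and $v_{t+1}$.

Call $h\ge0$ *$s$-homogeneous* if $h(c\theta)=c^sh(\theta)$ for $c\ge0$. If $h$ is $\alpha$-homogeneous and $\mathcal G_{t+1}$-measurable, steps 3 and 4 give the *balance identity*

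$$
\mathbb E[F_{t+1}h(\theta_{t+1})\mid\mathcal G_{t+1}]=h(v_{t+1})+\kappa^{-1}F_t\,h(\Gamma_t^\top\theta_t). \tag{4}
$$

Define $(\mathcal Ph)(x,\theta)=\mathbb E_xh(X_1,\Gamma_0^\top\theta)$. This operator preserves homogeneity in $\theta$, and $\mathcal P^jh(x,\theta)=\mathbb E_xh(X_j,\Gamma_{0:j}^\top\theta)$.

**Lemma A.1.** *If $h(x,\cdot)$ is $\alpha$-homogeneous for every $x$, then*

$$
\mathbb EF_th(X_t,\theta_t)=\sum_{j=0}^t\kappa^{-j}\,\mathbb E(\mathcal P^jh)(X_{t-j},v_{t-j}). \tag{5}
$$

*Under (L), $\mathbb EF_t\le K_1$ and $\mathbb EF_t^2\le2K_1K_2$. Under (N), $F_t\le2H$.*

*Proof.* By (4) and the Markov property,

$$
\mathbb EF_{t+1}h(X_{t+1},\theta_{t+1})=\mathbb Eh(X_{t+1},v_{t+1})+\kappa^{-1}\mathbb EF_t(\mathcal Ph)(X_t,\theta_t).
$$

Iterating proves (5). Taking $h=|\theta|^\alpha$ gives $\mathbb EF_t\le K_1$.

Now let $h$ be $2\alpha$-homogeneous and at most $\bar h$ on unit vectors. Write $Y=F_{t+1}-1$, and let $\theta'$ be the transported unit direction, chosen arbitrarily if $Y=0$. Suppressing the argument $X_{t+1}$,

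$$
\begin{aligned}
\mathbb E[F_{t+1}^2h(\theta_{t+1})\mid\mathcal G_{t+1}]&=(1+Y)\big(h(v_{t+1})+Yh(\theta')\big)\\
&\le2F_{t+1}\bar h+\kappa^{-2}F_t^2h(\Gamma_t^\top\theta_t).
\end{aligned}
$$

Iterate from $h=|\theta|^{2\alpha}$, using $\mathcal P^jh\le m_j(2\alpha)$ on unit vectors. This gives $\mathbb EF_t^2\le2K_1\sum_j\kappa^{-2j}m_j(2\alpha)$.

Under (N), $F_t\le2H$ implies $F_{t+1}\le1+2H\frac{2H-2}{2H-1}\le2H$. ∎

We will use the following identity, valid for every semidefinite inner product:

$$
2\langle p-q,p-u\rangle=\|p\|^2-\|q\|^2-\|u\|^2+\|p-q-u\|^2. \tag{6}
$$

## B. Contraction property

### B.1 Proof of Theorem 2

**(i)** Put $\xi_k=\Gamma_{0:k}^\top v$, so that $\xi_{k+1}=\Gamma_k^\top\xi_k$. Condition on $v$ and the trajectory up to $X_k$. Then $\xi_k$ is known, and $(\mathcal Te)(X_k)$ is the conditional mean of $(f_k)_\#e(X_{k+1})$. Jensen's inequality and (2) give

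$$
\mathbb E\|(\mathcal Te)(X_k)\|^2_{\xi_k}\le\mathbb E\|e(X_{k+1})\|^2_{\xi_{k+1}}.
$$

Multiply by $\kappa^{-k}$ and sum over $k$. The norm comparisons follow from $\|e(X_k)\|^2_{\xi_k}\le\|\Gamma_{0:k}\|^\alpha\|e(X_k)\|^2_{\rm MS}$ and $X_k\sim\rho$.

**(ii)** The gradient is affine in the target, and $F_t,\theta_t,w_t$ are $\mathcal F_t$-measurable. This gives the first claim. The second is (5) with $h(x,\theta)=\|e(x)\|_\theta^2$.

**(iii)** For fixed $x$ and $\theta$, let $Z\sim\eta(x)$. Then

$$
\mathbb E\|\hat\eta(x)-\eta(x)\|^2_\theta=\tfrac1M\mathbb E\|\delta_Z-\eta(x)\|_\theta^2\le\tfrac1M\mathbb E\|\delta_Z-\delta_0\|^2_\theta\le\tfrac BM|\theta|^\alpha .
$$

Insert this in (3).

**(iv)** Projection onto a closed convex set is nonexpansive. Hence $\Pi\mathcal T$ is a $\sqrt\kappa$-contraction of the class and has a unique fixed point. Put $e=\eta_*-\eta^\pi$ and $u=\eta_w-\eta^\pi$. The projection inequality reads $\langle e-\mathcal Te,e-u\rangle_{\rm tr}\le0$. By (6) and (i),

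$$
\|u\|_{\rm tr}^2\ge\|e\|_{\rm tr}^2-\|\mathcal Te\|_{\rm tr}^2\ge(1-\kappa)\|e\|_{\rm tr}^2+\kappa\|e\|_{\rho,\rm S}^2\ge\|e\|_{\rho,\rm S}^2.\qquad∎
$$

### B.2 Proof of Theorem 3

**(i)** We use the classical small-moment argument for random matrix products. Since $\lambda<0$, monotone convergence gives $m$ and $A>0$ such that the bounded function

$$
\varphi(x)=\mathbb E_x\max\{\log\|\Gamma_{0:m}\|,-A\}
$$

has negative $\rho$-mean.

Let $n\ge2m$. For each $j<m$, split $\Gamma_{0:n}$ into an initial piece of length $j$, blocks of length $m$, and a final piece of length less than $m$. Averaging the resulting norm bounds over $j$ gives $\log\|\Gamma_{0:n}\|\le Z$, where

$$
Z=\frac1m\sum_{t=0}^{n-m}\max\{\log\|\Gamma_{t:t+m}\|,-A\}+\sum_{t\in[0,m)\cup[n-m,n)}\log^+\|\Gamma_t\|.
$$

The mean of the second sum is bounded uniformly in $n$ and $x$. By the ergodicity assumption, the mean of the first term tends to $-\infty$ uniformly in $x$. Fix $n$ such that $\sup_x\mathbb E_xZ\le-1$.

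We have $-nA\le Z\le2\sum_{t<n}\log^+\|\Gamma_t\|$, so $\sup_x\mathbb E_xe^{\beta Z/2}<\infty$. Using $e^y\le1+y+y^2e^{\max(y,0)}$, we obtain

$$
m_n(s)\le\sup_x\mathbb E_xe^{sZ}\le1-s+Cs^2\qquad(0\le s\le\beta/4).
$$

Thus $m_n(2\alpha)<1$ for all small $\alpha$. The Markov property makes $t\mapsto m_t(2\alpha)$ submultiplicative, so $m_t(2\alpha)\le C'r^{2t}$ for some $r<1$. Also $m_t(\alpha)\le m_t(2\alpha)^{1/2}$. Every $\kappa\in(r,1)$ therefore satisfies (L).

**(ii)** Suppose there is such a contraction, with factor $r\in(0,1)$. With zero rewards, the constant critic $\delta_0$ is fixed, and $\mathcal T^t$ maps the constant critic $\delta_z$ to $x\mapsto\mathrm{Law}_x(\Gamma_{0:t}z)$. Hence

$$
\int\|\mathrm{Law}_x(\Gamma_{0:t}z)-\delta_0\|_{\rm S}^2\,\rho(dx)\le C_zr^t .
$$

For a random vector $Y$ with law $\nu$, the truncation inequality for characteristic functions, Cauchy–Schwarz and (1) give

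$$
\Pr(|\theta\cdot Y|>\varepsilon)\le\frac\varepsilon2\int_{-2/\varepsilon}^{2/\varepsilon}|1-\hat\nu(\omega\theta)|\,d\omega\le C\varepsilon^{-\alpha/2}\|\nu-\delta_0\|_\theta .
$$

Take $\varepsilon=r^{t/(2\alpha)}$ and average over $x\sim\rho$ and $\theta\sim\sigma$. For $y\ne0$, the set $\{\theta:|\theta\cdot y|\ge|y|/2\}$ has a positive measure depending only on $d$. Therefore

$$
\Pr\nolimits_\rho\big(|\Gamma_{0:t}z|>2r^{t/(2\alpha)}\big)\le C_z'r^{t/4}.
$$

Apply Borel–Cantelli for each basis vector $z$. Almost surely, $\limsup_tt^{-1}\log\|\Gamma_{0:t}\|\le(\log r)/(2\alpha)<0$. By Furstenberg and Kesten (1960), $t^{-1}\log\|\Gamma_{0:t}\|\to\lambda$ almost surely for a stationary ergodic sequence with $\mathbb E\log^+\|\Gamma_0\|<\infty$. Thus $\lambda<0$, a contradiction.

Finally, (L) does not involve the rewards, and by Theorem 2(i) it would produce such a contraction. ∎

## C. Sample complexity

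### C.1 Proof of Theorem 4

Fix $w\in W$, and write $e_t=\eta_{w_t}-\eta^\pi$. By (C), (2) and Jensen's inequality, $\|e_t(x)\|_\theta^2\le4B$ for unit $\theta$. Define

$$
\begin{aligned}
p_t&=e_t(X_t),& q_t&=(f_t)_\#e_t(X_{t+1}),\\
u_t&=\eta_w(X_t)-\eta^\pi(X_t),& \zeta_t&=\eta^\pi(X_t)-(f_t)_\#\eta^\pi(X_{t+1}).
\end{aligned}
$$

The TD error is $\Delta_t=p_t-q_t+\zeta_t$, and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. Since the critic is affine,

$$
g_t(w_t-w)=F_t\langle\Delta_t,p_t-u_t\rangle_{\theta_t},\qquad\|g_t\|_*^2\le BF_t^2\|\Delta_t\|^2_{\theta_t}. \tag{7}
$$

**Step 1: a telescoping inequality.** Set

$$
\Phi_t=\mathbb EF_t\|p_t\|^2_{\theta_t},\qquad\Psi_t=\mathbb EF_t\|q_t\|^2_{\theta_t},\qquad\varepsilon_t=\mathbb E\|p_t\|^2_{v_t},
$$

$$
U=\sum_{t<n}\mathbb EF_t\|u_t\|^2_{\theta_t},\qquad Q=\sum_{t<n}\mathbb EF_t\|p_t-q_t-u_t\|^2_{\theta_t}.
$$

These quantities are finite by Lemma A.1. The contribution of $\zeta_t$ to $g_t(w_t-w)$ has mean zero. Therefore (6) and (O) give

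$$
\sum_{t<n}(\Phi_t-\Psi_t)+Q\le U+\frac{2\Omega}a+a\sum_{t<n}\mathbb E\|g_t\|_*^2 .
$$

Let $D_t=\mathbb EF_t\|(e_t-e_{t+1})(X_{t+1})\|^2_{\Gamma_t^\top\theta_t}$. By (2) and the inequality $\|y+z\|^2\le\|y\|^2/\kappa+\|z\|^2/(1-\kappa)$,

$$
\Psi_t\le\kappa^{-1}\mathbb EF_t\|e_{t+1}(X_{t+1})\|^2_{\Gamma_t^\top\theta_t}+\frac{D_t}{1-\kappa}=\Phi_{t+1}-\varepsilon_{t+1}+\frac{D_t}{1-\kappa}.
$$

The equality is (4), which applies because $e_{t+1}(X_{t+1})$ is $\mathcal G_{t+1}$-measurable. Now sum over $t$, using $\Phi_0=\varepsilon_0$ and $\Phi_n\le4BK_1$:

$$
n\,\mathrm{Err}_n+Q\le U+\frac{2\Omega}a+\sum_{t<n}\Big(a\,\mathbb E\|g_t\|_*^2+\frac{D_t}{1-\kappa}\Big)+4BK_1. \tag{8}
$$

By (C), (O) and $F_t|\Gamma_t^\top\theta_t|^\alpha\le F_{t+1}$, we also have

$$
D_t\le B\,\mathbb E\big[F_{t+1}\min\{4,a^2\|g_t\|_*^2\}\big]. \tag{9}
$$

**Step 2: proof of (i).** Decompose

$$
\Delta_t=(\eta_{w_t}(X_t)-\delta_0)+(\delta_0-\delta_{R_t})-(f_t)_\#(\eta_{w_t}(X_{t+1})-\delta_0).
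$$

This gives $\|\Delta_t\|^2_{\theta_t}\le3(B+|\theta_t\cdot R_t|^\alpha+B|\Gamma_t^\top\theta_t|^\alpha)$. By (7), Lemma A.1 and Cauchy–Schwarz,

$$
\mathbb E\|g_t\|_*^2\le3B^2\,\mathbb E(2F_t^2+F_tF_{t+1})\le18B^2K_1K_2 .
$$

Since $\min\{4,y^2\}\le2y$ for $y\ge0$, inequality (9) and Cauchy–Schwarz give $D_t\le12aB^2K_1K_2$. Thus (8) yields

$$
\mathrm{Err}_n\le\frac Un+\frac{2\Omega}{an}+\frac{30aB^2K_1K_2}{1-\kappa}+\frac{4BK_1}n .
$$

Substitute the value of $a$, and bound $U$ using $\mathbb EF_t\le K_1$.

**Step 3: total variance under (N).** Let $V(x,\theta)=\mathbb E_x\|\delta_{G_0}-\eta^\pi(x)\|_\theta^2$. It is $\alpha$-homogeneous and at most $B|\theta|^\alpha$. We have

$$
\delta_{G_0}-\eta^\pi(X_0)=(f_0)_\#\big(\delta_{G_1}-\eta^\pi(X_1)\big)-\zeta_0 .
$$

The first term on the right has mean zero given the first transition. Hence $\mathbb E_x\|\zeta_0\|_\theta^2=V(x,\theta)-\mathcal PV(x,\theta)$.

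Put $V_t=\mathbb EF_tV(X_t,\theta_t)$. Then $V_0\le B$ and $(1-\kappa)V_t\le B$. By (4),

$$
\mathbb EF_t\|\zeta_t\|_{\theta_t}^2=V_t-\kappa V_{t+1}+\kappa\,\mathbb EV(X_{t+1},v_{t+1}).
$$

Summing gives

$$
\sum_{t<n}\mathbb EF_t\|\zeta_t\|_{\theta_t}^2\le V_0+(1-\kappa)\sum_{t=1}^{n-1}V_t+nB\le2nB. \tag{10}
$$

**Step 4: proof of (ii).** Write $\Delta_t=(p_t-q_t-u_t)+u_t+\zeta_t$. By (7), (10) and $F_t\le2H$,

$$
\sum_{t<n}\mathbb E\|g_t\|_*^2\le6HB\,(Q+U+2nB).
$$

By (9) and $a\le1/(9H^2B)$,

$$
\frac{D_t}{1-\kappa}\le4H^2Ba^2\,\mathbb E\|g_t\|_*^2\le\frac a2\,\mathbb E\|g_t\|_*^2 .
$$

The sum in (8) is therefore at most $9aHB(Q+U+2nB)$. Since $9aHB\le1$, the term in $Q$ is absorbed by the left side. We obtain

$$
\mathrm{Err}_n\le\frac{2U}n+\frac{2\Omega}{an}+18aHB^2+\frac{8BH}n .
$$

Substitute the value of $a$, and bound $U$ using $F_t\le2H$. ∎

### C.2 Proof of Theorem 5

We embed a convex aggregation problem (Tsybakov, 2003) in episodes of length $H$. Put

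$$
m=n/H,\qquad \ell=\lfloor\tfrac12\log_2N\rfloor,\qquad J=\lceil\sqrt{m/\ell}\rceil .
$$

The hypotheses give $1\le\ell\le m$ and $J\le2\sqrt{m/\ell}\le\sqrt N$. Hence $J2^\ell\le N$.

**The processes.** States are triples $(\omega,i,h)$ with $\omega\in\{\pm1\}^J$, $1\le i\le\ell$ and $0\le h<H$. An episode starts with $h=H-1$ and a fresh uniform context $(\omega,i)$. While $h>0$, the counter decreases by one, the reward is zero and the discount is $1-1/H$. At $h=0$, the discount is zero, a new episode follows, and the reward is $B$ times a Bernoulli variable with parameter

$$
p_\tau(\omega,i)=\frac12+\frac1{4J}\sum_{j=1}^J\omega_j\tau_{j,i},\qquad\tau\in\{\pm1\}^{J\times\ell}.
$$

The return is $b_h$ times this Bernoulli variable, where $b_h=(1-1/H)^hB\ge B/e$.

For $j\le J$ and $s\in\{\pm1\}^\ell$, let a base critic predict $b_h$ times a Bernoulli variable with parameter $\frac12+\frac14\omega_js_i$. Repeat critics if necessary to obtain $N$ of them. Each $\eta^\pi$ is an equal mixture of $J$ base critics, and (N) and (C) hold.

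**The bound.** Take $\tau$ uniform, fix $t<n$, and fix the predictor's internal randomness. From its prediction $\nu$, form $\hat p=b_h^{-1}\int_0^{b_h}\nu((z,\infty))\,dz$. By Cauchy–Schwarz, its squared Cramér error is at least $b_h(\hat p-p_\tau)^2$.

The history consists of at most $m$ completed episodes and the current context. That context is independent of those episodes and of $\tau$. Given the completed episodes, set $\hat c_{j,i}=\mathbb E_\omega[\omega_j\hat p(\omega,i)]$. Bessel's inequality gives

$$
\mathbb E_{\omega,i}(\hat p-p_\tau)^2\ge\frac1\ell\sum_{j,i}\Big(\hat c_{j,i}-\frac{\tau_{j,i}}{4J}\Big)^2 .
$$

Flipping one entry of $\tau$ changes $p_\tau\in[\frac14,\frac34]$ by $1/(2J)$ on a fraction $1/\ell$ of contexts. The KL divergence between the two laws of the completed episodes is therefore at most $4m/(3J^2\ell)\le4/3$.

By Pinsker's inequality, the sign of $\hat c_{j,i}$ differs from $\tau_{j,i}$ with probability at least $(1-\sqrt{2/3})/2$. The right side above thus has mean at least $c'/J$. Since $1/J\ge\frac12\sqrt{\ell H/n}$, averaging over $t$ proves the theorem. ∎

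## D. Negative results

Here $\alpha=1$. Fix a nonzero, smooth, radial function $\chi\ge0$ supported in the unit ball.

### D.1 Proof of Proposition 1

**(i)** In polar coordinates, (1) gives $\|u\|_{\rm S}^2=C_d\int|\hat u(\xi)|^2|\xi|^{-d-1}d\xi$. A change of variables then gives

$$
\|\Gamma_\#u\|_{\rm S}^2=\frac{C_d}{\det\Gamma}\int|\hat u(\xi)|^2|\Gamma^{-1}\xi|^{-d-1}\,d\xi\le q\|u\|_{\rm S}^2. \tag{11}
$$

Translation invariance, Jensen's inequality and stationarity prove (i).

**(ii) An unstable perturbation.** Let $u_0$ have density $k^{(d+1)/2}\chi(z)\sin(kz_1)$, and let $k\to\infty$. Its Fourier transform consists of two translates of $\hat\chi$, centered at $\pm ke_1$.

Outside the balls of radius $\sqrt k$ around these centers, the contribution to $\|u_0\|_{\rm S}^2$ tends to zero. This follows from the rapid decay of $\hat\chi$. Near the origin we also use $\hat u_0(0)=0$ and the rapid decay of $\nabla\hat\chi$. By (11), this part remains negligible after any fixed number of applications of $\Gamma_\#$.

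Inside the two balls, $|\Gamma^{-j}\xi|=(1+o(1))k\gamma_1^{-j}$. Their images under $\Gamma^{-j}$ are eventually disjoint for distinct fixed values of $j$. Hence, for some $c_0>0$,

$$
\langle\Gamma^i_\#u_0,\Gamma^j_\#u_0\rangle_{\rm S}\longrightarrow c_0q^j\,\mathbf 1\{i=j\}.
$$

Choose $J$ with $J\sqrt q>J+1$, and set $u=\sum_{j=0}^Jq^{-j/2}\Gamma^j_\#u_0$. Then $\|u\|_{\rm S}^2\to c_0(J+1)$ and $\langle u,\Gamma_\#u\rangle_{\rm S}\to c_0J\sqrt q$. Fix $k$ so large that $\langle u,\Gamma_\#u\rangle_{\rm S}>\|u\|_{\rm S}^2$. The measure $u$ has mass zero and a bounded density supported in the unit ball.

**The process.** Let the reward be zero with probability $1-b$, and otherwise uniform in the ball of radius two. For small $b>0$, we still have $\langle u,\mathcal Tu\rangle_{\rm S}>\|u\|_{\rm S}^2$.

A long run of zero rewards has positive probability, so $\Pr(|\Gamma G_1|\le1)>0$. The law of $G_0=R_0+\Gamma G_1$ therefore dominates a positive multiple of Lebesgue measure on the unit ball. Thus $\psi_1=\eta^\pi+\varepsilon u$ is a probability law for small $\varepsilon>0$. For the loss $\frac12\|\cdot\|_{\rm S}^2$,

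$$
\bar g(w)=\langle\eta_w-\mathcal T\eta_w,\varepsilon u\rangle_{\rm S}=\varepsilon^2w\,\langle u-\mathcal Tu,u\rangle_{\rm S}=-cw,\qquad c>0 .
$$

The attractor is $w^*=1$.

**The stochastic iterates.** Under exponentiated gradient,

$$
\log\frac{w_t}{1-w_t}=M_t+ac\sum_{s<t}w_s,
$$

where $M_t$ is a martingale with increments $O(a)$. Since $a^2n=O(1)$, Doob's inequality gives $\Pr(\max_{t\le n}|M_t|>A)=O(A^{-2})$, uniformly in $n$.

Outside this event, $w_s\ge1/(1+e^A)$ for all $s\le n$. The displayed quantity is then at least $-A+act/(1+e^A)$. Thus $w_t\to1$ in probability, uniformly over $n^{3/4}\le t\le n$. The squared error at time $t$ is $w_t^2\|\psi_1-\eta^\pi\|_{\rm S}^2$, which proves the claim. ∎

### D.2 Proof of Theorem 1

Suppose, for a contradiction, that every attractor in every such problem has squared sliced error at most $C$ times the best squared max-sliced error.

Let $\mathfrak h_\mu$ be the positive definite quadratic form on $V_\mu$ given by the Hessian of $\mathcal D$ in its second argument at $(\mu,\mu)$. The derivative of $\mathcal D$ in that argument vanishes along the diagonal. Differentiating this identity shows that the mixed Hessian is $-\mathfrak h_\mu$.

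**Step 1: accuracy constrains the Hessian.** Take distinct nonzero $u,u'\in V_\mu$ with $\mathfrak h_\mu(u)=\mathfrak h_\mu(u')$. Use one state, zero discount and reward law $\mu$. Let the base critics be $\mu+\varepsilon u$ and $\mu+\varepsilon u'$.

By (U), $\bar g(w)=\partial_w\mathcal D(\mu,\eta_w)$. As $\varepsilon\to0$,

$$
\varepsilon^{-2}\bar g(w)\longrightarrow(w-\tfrac12)\,\mathfrak h_\mu(u'-u)\qquad\text{in }C^1[0,1].
$$

For small $\varepsilon$ there is therefore an attractor, and it tends to $1/2$. Comparing it with $w=0$ gives $\|(u+u')/2\|_{\rm S}\le\sqrt C\|u\|_{\rm MS}$. Hence

$$
\|u'\|_{\rm S}\le(2\sqrt C+1)\|u\|_{\rm MS}.
$$

This also holds when $u=u'$. By homogeneity, all nonzero $u,u'\in V_\mu$ satisfy

$$
\frac{\mathfrak h_\mu(u)}{\|u\|_{\rm MS}^2}\le(2\sqrt C+1)^2\,\frac{\mathfrak h_\mu(u')}{\|u'\|_{\rm S}^2}.
$$

Fixing one argument at a time yields constants $c_\mu,C_\mu\in(0,\infty)$ with

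$$
c_\mu\|u\|_{\rm S}^2\le\mathfrak h_\mu(u)\le C_\mu\|u\|_{\rm MS}^2\qquad(u\in V_\mu). \tag{12}
$$

**Step 2: stability forces the Hessian to dominate every slice.** Let $\mu$ be uniform on the unit ball. For a unit vector $\theta$, put $\Gamma=L\theta\theta^\top$ and $\nu=\Gamma_\#\mu$.

Consider a two-state cycle. State 1 has reward zero and discount $\Gamma$. State 2 has reward law $\mu$ and discount zero. The return laws at these states are $\nu$ and $\mu$. For nonzero $u\in V_\mu$, we have $\Gamma_\#u\in V_\nu$. Take

$$
\eta_w(1)=\nu+\tfrac12\varepsilon w\,\Gamma_\#u,\qquad\eta_w(2)=\mu+\varepsilon wu .
$$

This adapts the familiar "$w\to2w$" example of off-policy instability. The target at state 1 is the deterministic law $\nu+\varepsilon w\,\Gamma_\#u$, and at state 2 we apply (U). Taylor expansion gives, uniformly in $w\in(0,1]$,

$$
\bar g(w)=\tfrac12\varepsilon^2w\Big(\mathfrak h_\mu(u)-\tfrac14\mathfrak h_\nu(\Gamma_\#u)+o(1)\Big).
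$$

If the leading coefficient were negative, the attractor would be $w^*=1$ for small $\varepsilon$. Its error is positive, whereas $w=0$ has error zero. Hence the coefficient is nonnegative. By (12) and (2),

$$
\mathfrak h_\mu(u)\ge\tfrac14c_\nu\|\Gamma_\#u\|_{\rm S}^2=b(\theta)\|u\|_\theta^2,\qquad b(\theta)=\tfrac14c_\nu L\int|v_1|\,\sigma(dv)>0. \tag{13}
$$

**Step 3: no quadratic form does both.** Since $d\ge2$, the sphere is uncountable. There are therefore $b>0$ and infinitely many pairwise nonparallel directions $\theta_1,\theta_2,\dots$ with $b(\theta_i)\ge b$.

Fix $J$. For $i\le J$, let $u_i\in V_\mu$ have density $\theta_i\cdot\nabla\big(\chi(z)\cos(k\,\theta_i\cdot z)\big)$. By (1), for unit $\theta$,

$$
\|u_i\|_\theta^2=\frac{(\theta\cdot\theta_i)^2}{8\pi}\int_{\mathbb R}\big|\hat\chi(\omega\theta-k\theta_i)+\hat\chi(\omega\theta+k\theta_i)\big|^2d\omega .
$$

The function $\hat\chi$ is radial and rapidly decaying. Thus there are constants $c_0,A>0$, depending only on $\chi$, such that

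$$
\lim_{k\to\infty}\|u_i\|_{\theta_i}^2=c_0,\qquad\|u_i\|_\theta\le\frac A{\sqrt{1+k^2\,\mathrm{dist}(\theta_i,\mathbb R\theta)^2}} .
$$

There is $\delta>0$ such that no line through the origin comes within $\delta$ of two of $\theta_1,\dots,\theta_J$. For every choice of signs $s_i$, the triangle inequality therefore gives

$$
\Big\|\sum_is_iu_i\Big\|_{\rm MS}\le A+\frac{JA}{k\delta}.
$$

Average over independent uniform signs, and use (12) and (13):

$$
b\sum_{i\le J}\|u_i\|_{\theta_i}^2\le\sum_{i\le J}\mathfrak h_\mu(u_i)=\mathbb E\,\mathfrak h_\mu\Big(\sum_is_iu_i\Big)\le C_\mu\Big(A+\frac{JA}{k\delta}\Big)^2 .
$$

Letting $k\to\infty$ gives $bJc_0\le C_\mu A^2$ for every $J$, a contradiction. ∎
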